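\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Expec}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\II}{\mathbb{I}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}[0,1]}}

\begin{document}

\title{A Contrast Approach to the Null Limit of\\ Weighted Regression Break-Point Tests in Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the main theorem of Pretorius and Roodt (2025), which identifies the limit null distribution of a panel CUSUM process centered by weighted least squares. The process is written as a sum of independent contrasts of standardized squared CUSUM statistics. In this form the variance estimator needs no analysis of its own, and the regression weights enter through three elementary relations. The moment estimates that remain concern a single panel and are derived from the inequalities of Davydov and Burkholder. All weights admitted by the theorem are covered, including those that concentrate at one point or drift to the ends of the sample.
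\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with testing whether the means of $N$ panels stay constant over $T$ time points. The data follow the model
\[
  Y_{i,t}=\mu_i+\delta_i\II(t>t_0)+e_{i,t},
  \qquad i=1,\ldots,N,\quad t=1,\ldots,T,
\]
with centered errors $e_{i,t}$ and an unknown break-point $t_0$, and the null hypothesis is $H_0:\delta_1=\cdots=\delta_N=0$. For $s,t\in[0,1]$, put
\[
  s_T=\lfloor Ts\rfloor/T,\qquad m(s)=s(1-s),\qquad g(s,t)=\min(s,t)-st,
\]
and abbreviate $m_k=m(k/T)$. Sums over $k$ or $\ell$ without stated limits run from $1$ to $T-1$. If $\bar Y_i$ is the sample mean of panel $i$, the CUSUM process of that panel is
\[
  Z_i(s)=\frac{1}{\sqrt T}\sum_{u=1}^{\lfloor Ts\rfloor}\left(Y_{i,u}-\bar Y_i\right).
\]
Given deterministic weights $w_k=w_{k,T}\ge0$, not all zero, \citet{pretorius2025} base their tests on
\begin{equation}\label{eq:V}
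  \widehat V_{N,T}(s)=\frac{1}{\sqrt N}\sum_{i=1}^N\left(Z_i^2(s)-\widehat\sigma^2m(s_T)\right),
  \qquad
  \widehat\sigma^2=\frac{1}{N\beta_T}\sum_{i=1}^N\sum_k w_km_kZ_i^2\left(\frac kT\right),
\end{equation}
where $\beta_T=\sum_kw_km_k^2$. Here $\widehat\sigma^2$ is the weighted least squares slope of the average squared CUSUM on $m_k$, and it estimates the mean long-run variance without a bandwidth. Their main result, restated as Theorem~\ref{thm:main} below, gives the Gaussian limit of $\widehat V_{N,T}$ under $H_0$ for independent, strongly mixing panels.

The only proof of this theorem known to us is the original one, which has two layers. The first concerns the squared CUSUM processes. Expansions of their means and covariances are quoted from \citet{huskova2024}, and for asymptotic normality and an increment bound the reader is referred to the arguments of \citet{horvath2012} for linear processes. The second layer concerns $\widehat\sigma^2$. It consists of separate calculations of the bias, the variance and the covariance with the squared CUSUM processes, followed by a higher moment bound based on Rosenthal's inequality.

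Our proof removes the second layer and proves what is needed of the first. It starts from the observation that $\widehat\sigma^2$ is a convex combination of the standardized squares $Z_i^2(k/T)/m_k$. Each panel therefore contributes to \eqref{eq:V} a \emph{contrast} of these squares: the coefficients add up to zero, and their absolute values add up to at most one. Each standardized CUSUM is in turn a linear form in the errors whose coefficient vector has unit length and three jumps. Two short lemmas on such forms, in which neither $N$ nor the weights appear, carry over to the test process by the triangle inequality. No Rosenthal-type inequality or invariance principle is used.

The closest earlier result is that of \citet{horvath2022}, who treat weights concentrated at a fixed fraction of the sample. The case of known long-run variances goes back to \citet{horvath2012}, and we keep their way of concluding, by Lyapunov's theorem across panels and a moment criterion for tightness. \citet{durre2016} extend that case to near epoch dependent panels, assuming at least eight moments of the transformed data and $N/T\to0$. Gaussian approximations for related moving sum statistics are obtained by \citet{wu2026} and \citet{li2026} under functional dependence conditions; the former also works with unit coefficient vectors. The techniques behind our lemmas are classical. Lemma~\ref{lem:moment} is the mixingale argument of \citet{mcleish1975} in the $L^p$ form of \citet{hansen1991}, and the summability of fourth cumulants used in Lemma~\ref{lem:cov} is as in \citet[Lemma~1]{andrews1991}. Both arguments are given in full.

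Section~\ref{sec:theory} contains the theorem, the contrast representation and the two lemmas, followed by some remarks on the conditions. Section~\ref{sec:conclusion} concludes, and the proofs are collected in the Appendix.

\section{Theoretical results}\label{sec:theory}

Let $\alpha_i(j)$ be the strong mixing coefficient of panel $i$, that is, the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over $t\in\mathbb Z$, $A\in\sigma(e_{i,u}:u\le t)$ and $B\in\sigma(e_{i,u}:u\ge t+j)$. Put $\alpha(j)=\sup_i\alpha_i(j)$. We work under the following assumptions.

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
  \item\label{A1} The sequences $\{e_{i,t},t\in\mathbb Z\}$, $i\ge1$, are independent of each other, strictly stationary and centered, and $\sup_i\Expec|e_{i,0}|^{\nu+\Delta}<\infty$ for some $\nu>4$ and $\Delta>0$.
  \item\label{A2} There is an even integer $\rho\ge\nu$ with $\sum_{j\ge1}(j+1)^{\rho-2}\alpha(j)^{\Delta/(\rho+\Delta)}<\infty$.
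\end{enumerate}

\citet{pretorius2025} impose \ref{A2} on the mixing coefficient of the whole vector of errors, which dominates every $\alpha_i$. They also bound the long-run variances away from zero, which we do not need. The uniformity in $i$ of the moment bound is left implicit in their statement. Their proof relies on estimates uniform in $i$, and Remark~\ref{rem:uniform} shows that finiteness of each moment alone would not suffice.

\subsection{Behavior under the null hypothesis}

Write $\sigma_i^2=\lim_{T\to\infty}T^{-1}\Expec(\sum_{t=1}^Te_{i,t})^2$ for the long-run variances, and set
\begin{gather*}
  \eta_T=\frac{1}{\beta_T}\sum_kw_km_k,
  \qquad
  h_T(s)=\frac{1}{\beta_T}\sum_kw_km_k\,g^2\left(s_T,\frac kT\right),\\
  D_T=\frac{1}{\beta_T^2}\sum_{k,\ell}w_km_kw_\ell m_\ell\,g^2\left(\frac kT,\frac\ell T\right).
\end{gather*}
As in the original statement, the limits $\bar\kappa^2=\lim N^{-1}\sum_{i=1}^N\sigma_i^4$, $D=\lim D_T$ and $h(s)=\lim h_T(s)$ are taken to exist. Weak convergence in the Skorokhod space is denoted by $\toD$.

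\begin{theorem}[{\citealp[Theorem~1]{pretorius2025}}]\label{thm:main}
Let \ref{A1}, \ref{A2} and $H_0$ hold, and let $\min(N,T)\to\infty$ in such a way that
\begin{equation}\label{eq:rate}
  \sqrt N\,\eta_T/T\to0.
\end{equation}
Then $\widehat V_{N,T}\toD\bar\kappa G$, where $G$ is the centered Gaussian process with covariance
\[
  \gamma(s,t)=2\left\{g^2(s,t)-h(s)m(t)-h(t)m(s)+Dm(s)m(t)\right\}.
\]
\end{theorem}

Because $m_k\le1/4$, we always have $\eta_T\ge4$. The further condition $\sqrt N/T\to0$ in the original statement is thus contained in \eqref{eq:rate}.

\subsection{Representation of the test process}

For $k=1,\ldots,T-1$, define
\[
  \pi_k=\frac{w_km_k^2}{\beta_T},\qquad
  \epsilon_k=\frac{1}{Tm_k},\qquad
  \xi_{i,k}=\frac{Z_i(k/T)}{\sqrt{m_k}}.
\]
The $\pi_k$ form a probability vector, and $\sum_k\pi_k\epsilon_k=\eta_T/T$. This vector is proportional to $m_k^2$ for ordinary least squares, uniform for $w_k=m_k^{-2}$, and a point mass for the test of \citet{horvath2022}. Since $\widehat\sigma^2=N^{-1}\sum_i\sum_k\pi_k\xi_{i,k}^2$, we have the exact identity
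\begin{equation}\label{eq:F}
  \widehat V_{N,T}(s)=\frac{1}{\sqrt N}\sum_{i=1}^NF_i(s),
  \qquad
  F_i(s)=Z_i^2(s)-m(s_T)\sum_k\pi_k\xi_{i,k}^2=\sum_kb_k(s)\xi_{i,k}^2,
\end{equation}
where $b_k(s)=m(s_T)\{\II(k=\lfloor Ts\rfloor)-\pi_k\}$. (All terms vanish if $s_T$ is $0$ or $1$.) The processes $F_i$ are independent, and
\begin{equation}\label{eq:b}
  \sum_kb_k(s)=0,\qquad
  \sum_k|b_k(s)|\le1,\qquad
  \sum_k|b_k(s)|\epsilon_k\le\frac1T+\frac{\eta_T}{4T}\le\frac{\eta_T}{T}.
\end{equation}

Under $H_0$ we have $\xi_{i,k}=\sum_ta_{k,t}e_{i,t}$, where $a_{k,t}=\sqrt{\epsilon_k}\,\{\II(t\le k)-k/T\}$ for $1\le t\le T$, and $a_{k,t}=0$ for all other integers $t$. The sequence $t\mapsto a_{k,t}/\sqrt{\epsilon_k}$ has three jumps, of sizes $1-k/T$, $1$ and $k/T$. Directly from the definition,
\begin{equation}\label{eq:a}
  |a_{k,t}|\le\sqrt{\epsilon_k},\qquad
  \sum_t|a_{k,t+1}-a_{k,t}|=2\sqrt{\epsilon_k},\qquad
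  R_{k\ell}:=\sum_ta_{k,t}a_{\ell,t}=\frac{g(k/T,\ell/T)}{\sqrt{m_km_\ell}}.
\end{equation}
In particular, $R_{kk}=1$ and $|R_{k\ell}|\le1$.

\subsection{Moments of a single panel}

Fix $p$ with $4<p<\min(\nu,5)$, and write $\|U\|_q=(\Expec|U|^q)^{1/q}$. The letter $C$ stands for constants depending only on $p$, $\nu$, $\Delta$, $\rho$ and the two finite quantities in \ref{A1} and \ref{A2}. They never depend on $i$, $N$, $T$ or the weights.

\begin{lemma}\label{lem:moment}
Under \ref{A1} and \ref{A2}, for all real $a_1,\ldots,a_T$,
\[
  \Big\|\sum_{t=1}^Ta_te_{i,t}\Big\|_p\le C\Big(\sum_{t=1}^Ta_t^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
Under \ref{A1}, \ref{A2} and $H_0$, for all $1\le k,\ell\le T-1$,
\[
  \left|\Expec\xi_{i,k}^2-\sigma_i^2\right|\le C\epsilon_k,
  \qquad
  \left|\Cov(\xi_{i,k}^2,\xi_{i,\ell}^2)-2\sigma_i^4R_{k\ell}^2\right|\le C(\epsilon_k+\epsilon_\ell).
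\]
\end{lemma}

Both error terms are linear in the $\epsilon_k$, so \eqref{eq:b} turns each of them into $O(\eta_T/T)$.

\subsection{Role of the conditions}

The following remarks are not used in the proof.

\begin{remark}
Standardizing is what allows all weights to be treated at once. Take $N=\lfloor T^{1/3}\rfloor$ and put all weight on $k=\lfloor T^{1/3}\rfloor$. Then $\eta_T\sim T^{2/3}$, condition \eqref{eq:rate} holds, $D=1$ and $h=0$. The estimator contributes an independent normal component to the limit, so the theorem is not a continuous mapping consequence of the case of known variances. Moreover, the uniform $O(1/T)$ covariance expansion quoted in the original proof determines $N\Var(\widehat\sigma^2)$ only up to $O(\eta_T^2/T)$, and here $\eta_T^2/T\to\infty$.
\end{remark}

\begin{remark}
Condition \eqref{eq:rate} is needed only for the mean. The proof shows that $\widehat V_{N,T}-\Expec\widehat V_{N,T}\toD\bar\kappa G$ whenever $\min(N,T)\to\infty$ and $\eta_T=o(T)$. For serially uncorrelated errors, $\Expec\xi_{i,k}^2=\sigma_i^2$ and the mean vanishes, so no relation between $N$ and $T$ is required. This was noted for point masses by \citet{horvath2022} and for ordinary least squares by \citet{pretorius2025}.
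\end{remark}

\begin{remark}\label{rem:uniform}
Some uniformity in \ref{A1} is indispensable. Let all errors be independent, with $e_{i,t}=\pm2^i$ with probability $4^{-i}/2$ each and $e_{i,t}=0$ otherwise. Every moment is finite and $\sigma_i^2=1$. Take $N=T$ and put all weight on $k=\lfloor T/2\rfloor$. With probability $1-O(1/T)$, all errors in the observed panels with $i>\log_2T$ are zero. Since $\Expec|F_i(s)|\le1$ by \eqref{eq:b}, it follows that $\widehat V_{N,T}(s)\to0$ in probability for every $s$, although $\gamma(1/4,1/4)=3/32$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The null limit of the weighted regression test process was obtained from an exact contrast representation and two estimates for a single panel. The representation makes a separate study of the variance estimator unnecessary. It also explains the rate condition: $\eta_T/T$ is the average, under the probability vector defined by the regression, of the bias bounds $\epsilon_k$ for the standardized squared CUSUM statistics.

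\section*{Appendix}

Besides Lyapunov's central limit theorem, we use three textbook results.

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
  \item\label{T1} \emph{Davydov's inequality} \citep[Corollary~A.2]{hall1980}. Let $U$ be measurable with respect to $\sigma(e_{i,u}:u\le t)$ and $U'$ with respect to $\sigma(e_{i,u}:u\ge t+j)$. If $q,q'>1$ and $1/q+1/q'<1$, then
  \[
    |\Cov(U,U')|\le8\,\alpha(j)^{1-1/q-1/q'}\|U\|_q\|U'\|_{q'}.
  \]
  \item\label{T2} \emph{Burkholder's inequality} \citep[Theorem~2.10]{hall1980}, followed by Minkowski's. For $q\ge2$ there is a constant $C_q$ such that all martingale differences $d_1,\ldots,d_n$ satisfy
  \[
    \Big\|\sum_td_t\Big\|_q^2\le C_q\Big\|\sum_td_t^2\Big\|_{q/2}\le C_q\sum_t\|d_t\|_q^2.
  \]
  \item\label{T3} \emph{Kolmogorov's criterion} \citep[Theorem~12.3]{billingsley1968}. Continuous processes $X_n$ with $X_n(0)=0$ are tight in $\mathcal C[0,1]$ if there are $q>2$ and $L<\infty$ such that $\|X_n(t)-X_n(s)\|_q\le L|t-s|^{1/2}$ for all $n$, $s$ and $t$.
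\end{enumerate}

Put $r=\nu+\Delta$. Since $\alpha$ is nonincreasing and at most one, $\rho\ge6$, and $1-p/r\ge\Delta/(\rho+\Delta)$, Assumption~\ref{A2} gives
\begin{equation}\label{eq:decay}
  j^5\alpha(j)^{1-p/r}\le5\sum_{n=1}^jn^4\alpha(n)^{1-p/r}\le C,\qquad j\ge1.
\end{equation}
The index $i$ is dropped in the proofs of the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\Expec_t$ denote conditional expectation given $\mathcal F_t=\sigma(e_u:u\le t)$. By duality, $\|\Expec_{t-j}e_t\|_p$ is the supremum of $\Cov(U,e_t)$ over $\mathcal F_{t-j}$-measurable $U$ with $\|U\|_{p/(p-1)}\le1$. Hence \ref{T1} and \eqref{eq:decay} yield
\[
  \|\Expec_{t-j}e_t\|_p\le C\alpha(j)^{1/p-1/r}\le Cj^{-5/p},\qquad j\ge1.
\]
It follows that $e_t=\sum_{j\ge0}d_{j,t}$ in $L^p$, where $d_{j,t}=\Expec_{t-j}e_t-\Expec_{t-j-1}e_t$ and $\|d_{j,t}\|_p\le C(1+j)^{-5/p}$. For fixed $j$, the $d_{j,t}$ are martingale differences in $t$. By \ref{T2},
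\[
  \Big\|\sum_ta_te_t\Big\|_p
  \le\sum_{j\ge0}\Big\|\sum_ta_td_{j,t}\Big\|_p
  \le C\Big(\sum_ta_t^2\Big)^{1/2}\sum_{j\ge0}(1+j)^{-5/p},
\]
and the last series converges because $p<5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $U$ and $U'$ be products of errors, with at most four factors in total, and suppose that the times in $U'$ exceed those in $U$ by at least $j\ge1$. By \ref{T1}, H\"older's inequality and \eqref{eq:decay},
\begin{equation}\label{eq:gap}
  |\Cov(U,U')|\le C\alpha(j)^{1-4/r}\le Cj^{-5}.
\end{equation}
In particular, $c(j)=\Expec e_0e_j$ satisfies $\sum_{j\in\mathbb Z}(1+|j|)|c(j)|\le C$, so that $\sigma^2$ exists and equals $\sum_jc(j)\le C$. By \eqref{eq:a},
\begin{equation}\label{eq:second}
\begin{split}
  \left|\Expec\xi_k\xi_\ell-\sigma^2R_{k\ell}\right|
  &=\Big|\sum_jc(j)\sum_ta_{k,t}(a_{\ell,t+j}-a_{\ell,t})\Big|\\
  &\le2\sqrt{\epsilon_k\epsilon_\ell}\sum_j|j|\,|c(j)|
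  \le C(\epsilon_k+\epsilon_\ell).
\end{split}
\end{equation}
The case $k=\ell$ is the first assertion.

For the second assertion, consider the fourth cumulant
\[
\begin{split}
  K(t_1,t_2,t_3,t_4)={}&\Expec(e_{t_1}e_{t_2}e_{t_3}e_{t_4})-\Expec(e_{t_1}e_{t_2})\Expec(e_{t_3}e_{t_4})\\
  &-\Expec(e_{t_1}e_{t_3})\Expec(e_{t_2}e_{t_4})-\Expec(e_{t_1}e_{t_4})\Expec(e_{t_2}e_{t_3}),
\end{split}
\]
which is symmetric and bounded by $C$. Arrange the times in increasing order, and suppose that the largest gap between neighbors has length $d\ge1$. Replace each expectation that straddles this gap by the product of the expectations of its left and right parts. By \eqref{eq:gap}, this changes $K$ by at most $Cd^{-5}$. The result is zero: if the gap isolates one time, every term has a factor $\Expec e_t=0$, and otherwise the first two terms cancel and the last two vanish. Thus $|K|\le Cd^{-5}$.

Now let the times be in any order. For fixed $t_1$ and $j\ge1$, at most $Cj^2$ triples $(t_2,t_3,t_4)$ have $\max_n|t_n-t_1|=j$, and each of them has $d\ge j/3$. Hence $\sum_{t_2,t_3,t_4}|K|\le C$. Using \eqref{eq:a}, the symmetry of $K$ and $\sum_ta_{k,t}^2=1$, we obtain
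\[
\begin{split}
  \left|\Cov(\xi_k^2,\xi_\ell^2)-2(\Expec\xi_k\xi_\ell)^2\right|
  &=\Big|\sum_{t_1,\ldots,t_4}a_{k,t_1}a_{k,t_2}a_{\ell,t_3}a_{\ell,t_4}K(t_1,\ldots,t_4)\Big|\\
  &\le\epsilon_\ell\sum_{t_1,\ldots,t_4}\frac{a_{k,t_1}^2+a_{k,t_2}^2}{2}\,|K(t_1,\ldots,t_4)|
  \le C\epsilon_\ell.
\end{split}
\]
Finally, $|\Expec\xi_k\xi_\ell|\le C$ by Lemma~\ref{lem:moment} and $|\sigma^2R_{k\ell}|\le C$. By \eqref{eq:second}, the squares of these two numbers differ by at most $C(\epsilon_k+\epsilon_\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combining \eqref{eq:F} and \eqref{eq:b} with Lemma~\ref{lem:cov} gives, for all $s,t\in[0,1]$,
\begin{gather}
  |\Expec F_i(s)|=\Big|\sum_kb_k(s)\left(\Expec\xi_{i,k}^2-\sigma_i^2\right)\Big|\le\frac{C\eta_T}{T},\label{eq:mean}\\
  \Big|\Cov(F_i(s),F_i(t))-2\sigma_i^4\sum_{k,\ell}b_k(s)b_\ell(t)R_{k\ell}^2\Big|\le\frac{C\eta_T}{T}.\label{eq:cov}
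\end{gather}
By \eqref{eq:mean} and \eqref{eq:rate}, $\Expec\widehat V_{N,T}\to0$ uniformly, so it suffices to treat $X=N^{-1/2}\sum_i(F_i-\Expec F_i)$. Since $\pi_k/m_k=w_km_k/\beta_T$, the double sum in \eqref{eq:cov} equals
\[
  g^2(s_T,t_T)-h_T(s)m(t_T)-h_T(t)m(s_T)+D_Tm(s_T)m(t_T).
\]
Averaging \eqref{eq:cov} over the independent panels therefore shows that $\Cov(X(s),X(t))\to\bar\kappa^2\gamma(s,t)$.

Next, let $s<t$ be points of the grid $\{0,1/T,\ldots,1\}$. In
\[
  Z_i(t)-Z_i(s)=\frac{1}{\sqrt T}\sum_{u=1}^T\left\{\II(Ts<u\le Tt)-(t-s)\right\}e_{i,u},
\]
the squared coefficients add up to $m(t-s)\le t-s$. Lemma~\ref{lem:moment} gives $\|Z_i(t)-Z_i(s)\|_p\le C(t-s)^{1/2}$, as well as $\|Z_i(k/T)\|_p\le\|\xi_{i,k}\|_p\le C$. By the Cauchy--Schwarz and triangle inequalities,
\begin{equation}\label{eq:inc}
\begin{split}
  \|F_i(t)-F_i(s)\|_{p/2}
  &\le\|Z_i(t)-Z_i(s)\|_p\|Z_i(t)+Z_i(s)\|_p+(t-s)\sum_k\pi_k\|\xi_{i,k}\|_p^2\\
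  &\le C(t-s)^{1/2}.
\end{split}
\end{equation}
This one bound yields both asymptotic normality and tightness.

As $F_i(0)=0$ and $F_i(s)=F_i(s_T)$, it implies $\|F_i(s)\|_{p/2}\le C$ for all $s\in[0,1]$. Any fixed linear combination of values of $X$ is thus a sum of $N$ independent centered terms whose absolute moments of order $p/2>2$ add up to $O(N^{1-p/4})=o(1)$. By Lyapunov's theorem (or Chebyshev's inequality, if the limiting variance is zero) and the Cram\'er--Wold device, the finite-dimensional distributions of $X$ converge to those of $\bar\kappa G$.

Independent centered variables are martingale differences, so \ref{T2} and \eqref{eq:inc} give $\|X(t)-X(s)\|_{p/2}\le C(t-s)^{1/2}$ on the grid. Let $\widetilde X$ interpolate $X$ linearly between grid points. If $s<t$ lie in one grid cell, then
\[
  \|\widetilde X(t)-\widetilde X(s)\|_{p/2}\le T(t-s)\,CT^{-1/2}\le C(t-s)^{1/2}.
\]
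Splitting any other interval at its first and last grid points extends this bound to all $s<t$. By \ref{T3}, the processes $\widetilde X$ are tight in $\mathcal C[0,1]$. Since $X(s)=\widetilde X(s_T)$, the distance $\sup_s|X(s)-\widetilde X(s)|$ is at most the modulus of continuity of $\widetilde X$ at $1/T$, which tends to zero in probability by tightness. Hence $\widetilde X$ has the same finite-dimensional limits as $X$ and converges weakly to $\bar\kappa G$ in $\mathcal C[0,1]$. It follows that $X\toD\bar\kappa G$.
\end{proof}

\end{document}
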